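# The Regret of Lot-Sizing from Histograms: Dependence on the Setup Cost, the Horizon and the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A lot-sizing policy computed from a histogram is optimized for the wrong demand distribution. We study the resulting regret jointly in the horizon $T$, the setup cost $K\ge1$ and the sample size $n$. The model has backlogging, zero lead time, linear holding and backorder costs, and no discounting. Demands are i.i.d., and every distribution considered lies on $[0,1]$ and has mean bounded away from zero. Let $\Lambda=\ln(eT)$.

If the ambiguity set lies within Wasserstein distance $\delta$ of the true distribution, the robust $(s,S)$ policy has regret $O(\delta(T+K\Lambda)+\delta^2T\sqrt K)$. The first-order term is thus free of the setup cost when $K\le T/\Lambda$. We also show that the minimax regret over all adaptive policies is, up to logarithmic factors,
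$$\frac{T}{\sqrt{n+T}}+\frac{K}{\sqrt{n+\sqrt K+T^{4/3}K^{-1/3}}},$$
provided that $K$ exceeds a constant, $K\le T^2/\Lambda^3$ and $n\le T/\Lambda^5$. Both results rest on a turnpike theorem that is uniform in the setup cost and the demand distribution.

## 1. Introduction

In the lot-sizing model of Scarf (1960), each order incurs a setup cost $K$ and the demand distribution is known. In practice a planner has only a histogram. Klabjan, Simchi-Levi and Song (2013) propose optimizing against every distribution that passes a chi-square test on that histogram. They prove that an $(s,S)$ policy is optimal. For finitely supported demand, they also show that the robust value converges at rate $n^{-1/2}$ when all other parameters are fixed.

This leaves open how much the planner loses by using the policy. An order cycle lasts about $\sqrt K$ periods, and the optimal cost is about $T\sqrt K$. An error $\delta$ in the mean demand changes this cost by about $\delta T\sqrt K$. A regret bound obtained by estimating costs must therefore grow with $K$. Yet the deterministic economic order quantity (EOQ) is insensitive to errors in its inputs. It is not obvious that this insensitivity survives in a stochastic dynamic program with nonconvex value functions and demand that may have atoms.

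We determine how much of it survives. Throughout, demands are i.i.d., all distributions lie on $[0,1]$ and have mean at least a fixed $\mu_0>0$, and $K\ge1$. Section 2 gives the remaining assumptions. We do not require a density, finite support or a unique optimal policy. Write $\Lambda=\ln(eT)$.

Our first contribution is a sensitivity theorem (Theorem 4.1). If every distribution in the ambiguity set is within Wasserstein distance $\delta$ of the truth, the robust policy has regret
$$O\big(\delta(T+K\Lambda)+\delta^2T\sqrt K\big).$$
For $K\le T/\Lambda$, the first-order term is smaller than the change in cost by a factor of order $\sqrt K$. The theorem covers the chi-square model, the empirical distribution and fitted distributions.

Our second contribution is the minimax regret over all policies, including those that learn as they operate (Theorems 4.2 and 5.1). The benchmark is the exact finite-horizon optimum. We determine this regret up to logarithmic factors when $K$ exceeds a constant, $K\le T^2/\Lambda^3$ and $n\le T/\Lambda^5$. With no historical data, this range splits into three regimes.

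| Setup cost | Minimax regret, up to logarithms | The hard decision |
|---|---|---|
| $K\le T$ | $\sqrt T$ | how to round the order-up-to level |
| $T\le K\le T^{8/5}$ | $K^{7/6}T^{-2/3}$ | when to commit to a number of orders |
| $K\ge T^{8/5}$ | $K^{3/4}$ | how many orders to plan at the first setup |

If $K$ exceeds a constant and $K(n+T)$ is at most a small multiple of $T^2/\Lambda^2$, the minimax regret is $\Theta(T/\sqrt{n+T})$. There is then no logarithmic gap and no dependence on $K$.

Section 2 states the model. Section 3 proves the turnpike theorem, which places the optimal levels near the EOQ levels. Section 4 derives the regret bounds, Section 5 proves the lower bounds, and Section 6 concludes. We first review related work.

### 1.1 Literature Review

Without setup costs, sample bounds were given by Levi et al. (2007) and Cheung and Simchi-Levi (2019). For i.i.d. demand and $K=0$, Qin et al. (2026) obtain regret $O(T/\sqrt n)$. They and Han et al. (2026) show that learning a base-stock policy can be easier than estimating its cost. The separation we find has a different source, namely the setup cost.

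With setup costs, Ban (2020) and Zhang et al. (2020) give asymptotic analyses of data-driven $(s,S)$ levels, and Fan et al. (2024) give sample bounds for a discounted model. Xie et al. (2024) prove generalization bounds for stationary $(s,S)$ policies, treating the cost parameters as bounded. Yuan et al. (2021) obtain regret $\tilde O(\sqrt T)$ for fixed $K$ with censored sales. Hao et al. (2026) evaluate $(s,S)$ policies uniformly from one Markov demand record. Several of these models allow censoring or dependence, which ours does not. To our knowledge, none determines how regret depends on $K$.

Iglehart (1963) and Hordijk and Tijms (1974) study the convergence of finite-horizon $(s,S)$ levels for a fixed instance. Roberts (1962) and Ehrhardt (1979) develop EOQ-type approximations of stationary policies. Zheng (1992) proves insensitivity to the order quantity under continuous review, and Schwarz (1972) solves the deterministic finite-horizon EOQ problem. We need estimates that are uniform in the instance and that control derivatives of robust value functions.

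Our proofs borrow four known devices:

- the value-loss accounting of turnpike theory (McKenzie 1976);
- spreading an accumulated error over the remaining horizon (Jasin 2014);
- the description of optimal levels under unit demands (Federgruen and Zheng 1992);
- Le Cam's two-point method (Tsybakov 2009).

## 2. Formulation of the Lot-Sizing Problem

Fix $h,b>0$ and $\mu_0\in(0,1/3]$. Let $\mathcal M$ be the set of distributions $Q$ on $[0,1]$ with mean $\mu_Q\ge\mu_0$. The Wasserstein distance $\operatorname{dist}(P,Q)$ is the supremum of $E_Pf-E_Qf$ over 1-Lipschitz functions $f$. Assume $K\ge1$, and put
$$L=\sqrt K,\qquad \Lambda=\ln(eT),\qquad \ell(z)=hz^++bz^-.$$
The letters $C$ and $c$ denote positive constants that depend only on $h,b,\mu_0$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. A quantity is *large* if it exceeds a suitable such constant.

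In period $t$ the planner raises the inventory from $x_t$ to $y_t\ge x_t$. Demand $D_t$ then occurs, the cost $K\mathbb 1\{y_t>x_t\}+\ell(y_t-D_t)$ is paid, and $x_{t+1}=y_t-D_t$. We take $x_1=0$. We omit a unit purchase cost, since it adds the same amount to every policy when terminal inventory is settled at that price.

For a nonempty compact set $\mathcal P\subset\mathcal M$, the robust recursion with $k$ periods to go is $V_0=0$ and
$$H_k(y)=\max_{Q\in\mathcal P}E_Q[(\ell+V_{k-1})(y-D)],\qquad V_k(x)=\min_{y\ge x}\{K\mathbb 1\{y>x\}+H_k(y)\}.\tag{1}$$
These functions are $Ck$-Lipschitz. Let $S_k$ be the smallest minimizer of $H_k$, and put $A_k=H_k(S_k)$ and $A_0=0$. By Theorem 3.1 of Klabjan et al. (2013), there is $s_k<S_k$ such that
$$V_k(x)=K+A_k\le H_k(x)\quad(x\le s_k),\qquad V_k(x)=H_k(x)\quad(x\ge s_k).\tag{2}$$
Their proof applies to any compact $\mathcal P$, because expectations and maxima preserve $K$-convexity. The *robust policy* orders up to $S_k$ when $x\le s_k$.

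An *adversary* chooses the conditional law of each demand from $\mathcal P$. The robust policy costs at most $V_k$ against every adversary. The adversary that uses the maximizers in (1) forces cost at least $V_k$ on every policy.

The actual demands are i.i.d. with unknown law $P\in\mathcal M$. A superscript $P$ refers to (1) with $\mathcal P=\{P\}$. A policy may use $n$ independent historical samples from $P$, past demands and randomization. Its *regret* is its expected cost minus $V_T^P(0)$. By telescoping,
$$\text{regret}=E\sum_{t=1}^T\alpha_{T-t+1}(x_t,y_t),\qquad \alpha_k(x,y)=K\mathbb 1\{y>x\}+H_k^P(y)-V_k^P(x)\ge0.\tag{3}$$
We call $\alpha_k$ the *loss* of a decision. Let $R(n,T,K)$ be the infimum over policies of the supremum of the regret over $P\in\mathcal M$.

Two elementary facts hold whenever the conditional laws of demand lie in $\mathcal M$.

**(F1)** By Azuma's inequality, $\Pr(D_1+\dots+D_j\le\mu_0j/2)\le e^{-cj}$. Hence the time until cumulative demand exceeds $v$ has mean at most $C(1+v)$ and second moment at most $C(1+v)^2$.

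**(F2)** Consequently, if a policy places $N$ orders, the expected number of periods with $y_t$ in a given interval of length $v$ is at most $C(1+v)(1+EN)$.

## 3. Turnpike Properties of Optimal Policies

In this section $\mathcal P$ has diameter at most $2\delta$, where $\delta\in[0,1]$. Let $\gamma_k=A_k-A_{k-1}$, the cost of one more period. We begin with crude bounds.

**Lemma 3.1.** *There is $Y=CL$ such that the following hold for all $k\ge1$.*

*(a) If $x\le x'$, then $V_k(x')-V_k(x)\le (h/\mu_0)(x'-x)(x'+1)\mathbb 1\{x'>0\}$. The same holds for $H_k$.*

*(b) $0\le S_k\le Y$, and $H_k(y)\ge A_k+cL$ for $y\ge Y$.*

*(c) $h(S_k-1)^+\le\gamma_k\le CL$.*

*(d) $\gamma_k-b\le b\,s_k^-\le 2K/k+\max_{k/2<j\le k}\gamma_j$. In particular, $s_k\ge-CL$ for $k\ge L$.*

*Proof.* (a) Use induction, with the maximizer $Q$ of $H_k(x')$. If $x'\le0$, then $H_k(x')-H_k(x)\le-b(x'-x)$. If $x'>0$, the difference is at most $(x'-x)[h+(h/\mu_0)(x'+1-\mu_Q)]$. This proves the claim for $H_k$.

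If the optimal decision at $x$ orders up to $x'$ or more, then $V_k(x')\le V_k(x)$. Otherwise it leads to some $y\in[x,x']$, and $V_k(x')-V_k(x)\le H_k(x')-H_k(y)$.

(b) Since $H_k$ strictly decreases on $(-\infty,0]$, we have $S_k\ge0$. Let $v=\lceil\sqrt{K/h}\rceil$. We claim that $V_k(x-v)-V_k(x)\le(K-hvi)^+$ for integers $i\ge0$ and $x\ge v+i$. This is clear if $i=0$ or $k=0$. Otherwise induction gives
$$H_k(x-v)-H_k(x)\le-hv+(K-hv(i-1))^+.$$
This proves the claim if no order is placed at $x$. If one is placed, then $V_k(x-v)\le V_k(x)$. Taking $i=v+1$ in the display gives $H_k(x)\ge A_k+hv$ for $x\ge2v+1$.

(c) The lower bound follows from $V_{k-1}\ge A_{k-1}$. For the upper bound, $A_1\le h$. For $k\ge2$, apply (a) and (b) to $A_k\le H_k(S_{k-1}+1)$.

(d) At $x=\min(s_k,0)$ we have $K+A_k\le H_k(x)\le\ell(x)+b+K+A_{k-1}$. This is the first inequality.

For the second, fix $x\le0$ and let $d_j=K+A_j-V_j(x)\in[0,K]$. Then $d_j=(K+A_j-H_j(x))^+$ for $j\ge1$, and by (a),
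$$K+A_j-H_j(x)\le d_{j-1}+\gamma_j-\ell(x).$$
Suppose $\ell(x)>2K/k+\max_{k/2<j\le k}\gamma_j$. Iterating over $k/2<j\le k$ gives $H_k(x)>K+A_k$, so $x<s_k$. □

We next define the EOQ levels. Let $Q^+\in\mathcal P$ have the largest mean $\mu$. Write $\nu_Q$ for the second moment of $Q$. Put
$$\kappa=\frac{hb}{2(h+b)},\qquad \omega=\frac h{h+b},\qquad q=\sqrt{K\mu/\kappa},\qquad g=2\kappa q,$$
$$a=\mu-\frac{\nu_{Q^+}}{2\mu},\qquad s^\circ=a-\frac gb,\qquad S^\circ=a+\frac gh.$$
Then $|a|\le1/2$ and $S^\circ-s^\circ=q\asymp g\asymp L$. Enlarge $Y$ so that $Y\ge2+4L\sqrt\kappa/h\ge 2S^\circ$. Define
$$W(x)=\frac1\mu\int_x^\infty(g-\ell(z-a))^+dz,\qquad r(x)=(\ell(x-a)-g)^+,\qquad \psi(x)=W'(x)+\frac h\mu(x-S^\circ)^+.$$
The function $W$ equals $K$ up to $s^\circ$ and decreases to $0$ at $S^\circ$. Both $W'$ and $\psi$ are $C$-Lipschitz, and $|W'|\le CL$.

**Lemma 3.2.** *Let $\Delta_Q(y)=E_Q[(\ell+W)(y-D)]-W(y)-g$. There is a union $I$ of three intervals of length at most $C$ such that, for all $Q\in\mathcal P$,*
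$$\tfrac12r(y)-(\mu-\mu_Q)|W'(y)|-C(\delta+\mathbb 1_I(y))\le\Delta_Q(y)\le2r(y)+C(\delta+\mathbb 1_I(y)).\tag{4}$$

*Proof.* For every $y$, we have $\Delta_Q(y)=r(y)-(\mu-\mu_Q)|W'(y)|+O(1)$. At distance at least $C$ from $[s^\circ,S^\circ]$, the remainder is at most $r(y)/2$ in absolute value.

Now let $y\in[s^\circ,S^\circ]$ be at distance more than 2 from $s^\circ$, $a$ and $S^\circ$. On $[y-1,y]$, the function $\ell$ is linear and $W$ is quadratic. The remainder is then exactly $\ell'(y)(a-\mu_Q+\nu_Q/(2\mu))=O(\delta)$. □

Let $\rho_t=K+W(y_t)-W(x_t)\ge0$ if an order is placed in period $t$, and let $\rho_t=0$ otherwise. Write $Q_t$ for the conditional law of $D_t$. By telescoping, the expected cost of $k$ periods starting from $x$ is
$$gk+W(x)-EW(x_{k+1})+E\sum_{t\le k}\big(\rho_t+\Delta_{Q_t}(y_t)\big).\tag{5}$$
For $x\le Y$, Lemma 3.1 gives $V_k(x)\le C(Lk+K)$. The robust policy therefore places $O(1+k/L)$ orders in expectation against any adversary. Taking $Q_t=Q^+$ and using (4) and (F2), we get
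$$V_k(x)\ge gk+W(x)-K-C(1+\delta k+k/L)\qquad(x\le Y).\tag{6}$$

The next lemma gives matching upper bounds. Put $\mathcal E_k=L\Lambda+k/L+\delta k+\delta^2Lk$.

**Lemma 3.3.** *Let $L$ be large, let $k\le T$, and let $N\ge1$ be an integer such that $\mu k/N$ and $\mu k/(N+1)$ lie in $[q/2,2q]$. Then*
$$K+A_k\le KN+\frac{\kappa\mu k^2}{N}+C\mathcal E_k,\qquad V_k(0)\le KN+\frac{\kappa\mu k^2}{N+\omega}+C\mathcal E_k.$$

*Proof.* See Appendix A. □

Note that $KN+\kappa\mu k^2/N=gk+(K/N)(N-\mu k/q)^2$. When $L$ and $k/L$ are large, the choice $N=\lceil\mu k/q\rceil$ therefore gives
$$K+A_k\le gk+C(L^3/k+\mathcal E_k).\tag{7}$$

Bounds on values are too coarse when $\delta$ is small, so we also need slopes.

**Lemma 3.4.** *Let $k/L$ be large, and let $\sigma_k=\max_{k/2\le j\le k}|s_j-s^\circ|$. Then $|V_k'(x)-\psi(x)|\le C(1+\delta L+\sigma_k)$ for almost every $x\le Y$.*

*Proof.* For $x<s_k$, we have $V_k'(x)=0$ and $|\psi(x)|\le C\sigma_k$. So let $x>s_k$, and let $\varepsilon$ be sufficiently small, of either sign.

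Put $X_0=x$ and $X_i=X_{i-1}-D_i$, where $D_i$ is drawn from the maximizer in $H_{k-i+1}(X_{i-1}+\varepsilon)$. Let $\tau$ be the first $i$ with $X_i\le s_{k-i}$, capped at $\lfloor k/2\rfloor$. By (F1), $E\tau\le CL$. Also by (F1), the event $X_\tau>s_{k-\tau}$ has probability at most $C/k$.

Iterating (1) and (2) gives
$$V_k(x+\varepsilon)-V_k(x)\le E\sum_{i=1}^\tau[\ell(X_i+\varepsilon)-\ell(X_i)]+E[V_{k-\tau}(X_\tau+\varepsilon)-V_{k-\tau}(X_\tau)].$$
The last difference is nonpositive when $X_\tau\le s_{k-\tau}$, since then $X_\tau+\varepsilon\le S_{k-\tau}$. It is always at most $Ck|\varepsilon|$. Its mean is therefore at most $C|\varepsilon|$.

Let $\beta_i=h$ if $X_{i-1}>0$, and $\beta_i=-b$ otherwise. Unless $|X_{i-1}|\le2$,
$$\ell(X_i+\varepsilon)-\ell(X_i)=\varepsilon\beta_i,\qquad \ell(X_{i-1})-\ell(X_i)=\beta_iD_i.$$
The expected number of exceptions is $O(1)$, and the conditional mean of $D_i$ is $\mu+O(\delta)$. Hence
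$$V_k(x+\varepsilon)-V_k(x)\le\varepsilon\,\frac{\ell(x)-E\ell(X_\tau)}\mu+C|\varepsilon|(1+\delta L).$$
When the reorder point is reached, $s_{k-\tau+1}-1<X_\tau\le s_{k-\tau}$. Otherwise $|X_\tau|\le CL$. So $E\ell(X_\tau)=g+O(1+\sigma_k)$. Since $x>s_k$, we also have $(\ell(x)-g)/\mu=\psi(x)+O(1+\sigma_k)$. Let $\varepsilon\to0$ from both sides. □

**Theorem 3.1.** *Let $\mathcal P\subset\mathcal M$ be compact with diameter at most $2\delta$, let $K\ge1$, and put*
$$\eta_k=\eta_k(\delta)=1+\delta L+L^2/k+L\sqrt{\Lambda/k}.$$
*For $1\le k\le T$,*
$$|s_k-s^\circ|+|S_k-S^\circ|+|\gamma_k-g|\le C\eta_k.$$
*Moreover, $|V_k'-\psi|+|H_k'-\psi|\le C\eta_k$ almost everywhere on $(-\infty,Y]$.*

For a known distribution and $k\ge K\Lambda$, the optimal levels are thus within a constant of the EOQ levels, however large $K$ is.

*Proof.* Let $e_k=|\gamma_k-g|$. We prove $e_k\le B\eta_k$ by induction, for a constant $B\ge1$ chosen at the end. No constant $C$ in the induction depends on $B$. Since $e_k\le CL$, we may assume that $L$ and $k/L$ are large.

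*Step 1: consequences of the induction hypothesis.* Lemma 3.1(d) gives, for every $j$,
$$|s_j-s^\circ|\le C\Big(1+K/j+\max_{j/2<i\le j}e_i\Big).\tag{8}$$
This includes the case $s_j>0$, where $\gamma_j\le b$ and hence $L\le C(1+e_j)$.

For $j<k$, Lemma 3.4 now gives $|V_j'-\psi|\le CB\eta_j$ on $(-\infty,Y]$. If $j/L$ is not large, the same bound follows from $|V_j'|+|\psi|\le CL$.

So for $2\le j\le k$ and $y\in[s^\circ,S^\circ]$, the function $d\mapsto(\ell+V_{j-1})(y-d)-|W'(y)|d$ is $CB\eta_j$-Lipschitz on $[0,1]$. Comparing a maximizer $Q$ in $H_j(y)$ with $Q^+$ yields
$$(\mu-\mu_Q)|W'(y)|\le CB\delta\eta_j.\tag{9}$$
For other $y$ the left side is zero.

*Step 2: comparing two horizons.* Let $\{k_1,k_2\}=\{k-1,k\}$, in either order. Start from $y_1=S_{k_1}$ and follow the robust policy for horizon $k_1$. Draw $D_t$ from the maximizer in $H_{k_2-t+1}(y_t)$. By (1),
$$Z_t=V_{k_2-t+1}(x_t)-V_{k_1-t+1}(x_t),\qquad 2\le t\le k,$$
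is a submartingale, and $A_{k_2}-A_{k_1}\le EZ_2$. Lemma 3.1 keeps all inventory levels in $[-CL,Y]$. Hence $Z_k\le V_1(x_k)\le CL$, and so $Z_t\le CL$ for all $t$.

Let $\tau_0=1$, and let $\tau_1<\tau_2<\cdots$ be the later order periods. Put
$$R_i=\rho_{\tau_i}+\sum_{\tau_{i-1}\le t<\tau_i}r(y_t),\qquad \bar t=\lfloor k_1/2\rfloor.$$
We claim that if $\tau_i\le\bar t$, then
$$Z_{\tau_i}\le(k_2-k_1)g+C+C\sqrt{R_i}.\tag{10}$$
Write $x=x_{\tau_i}$ and $j=k_1-\tau_i+1$. There are three cases.

- If $x>0$, then $R_i\ge K-W(0)\ge cK$. So (10) follows from $Z_{\tau_i}\le CL$.
- If $x\le0$ and $k_2<k_1$, then $Z_{\tau_i}\le-\gamma_j\le-h(S_j-1)\le-g+C+h(S^\circ-S_j)^+$. Also $R_i\ge W(S_j)\ge c((S^\circ-S_j)^+)^2$.
- If $x\le0$ and $k_2>k_1$, then $Z_{\tau_i}\le H_{j+1}(x)-K-A_j\le\ell(x)+b\le g+C+bu$, where $u=(s^\circ-x)^+$. The cycle began above $s^\circ$ and fell by at most 1 per period. Hence $R_i\ge cu^2-C$.

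Take $m=\lfloor ck/L\rfloor\ge1$ with $c$ small. Each cycle absorbs at most $CL$ units of demand, so (F1) gives $\Pr(\tau_m>\bar t)\le C/k$. Apply optional stopping at $\tau_i\wedge\bar t$, average over $i\le m$, and use the Cauchy–Schwarz inequality. With the convention $\rho_1=0$, this gives
$$A_{k_2}-A_{k_1}\le(k_2-k_1)g+C+C\sqrt{\mathcal R/m},\qquad \mathcal R=E\sum_{t\le\bar t}(\rho_t+r(y_t)).\tag{11}$$

*Step 3: bounding $\mathcal R$.* The policy is the robust one. So $A_{k_1}$ is at least the expected cost of the first $\bar t$ periods, without the initial setup, plus $EV_{k_1-\bar t}(x_{\bar t+1})$. By (4), (5), (6), (9) and (F2),
$$K+A_{k_1}\ge gk_1+\mathcal R/2-C(B\delta k\eta_k+\delta k+k/L).$$
Comparing with (7) and dividing by $m$, we get
$$\mathcal R/m\le C\big(L^4/k^2+L^2\Lambda/k+1+\delta L+\delta^2L^2+B\delta L\eta_k\big)\le CB\eta_k^2.$$
Using (11) for both orders of $k_1,k_2$ gives $e_k\le C\sqrt B\,\eta_k$. This closes the induction once $B\ge C^2$.

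The bounds on $s_k$ and $V_k'$ now follow as in Step 1. The bound on $H_k'$ follows from (1), because a maximum preserves common bounds on slopes. Lemma 3.1(c) gives $S_k\le S^\circ+C\eta_k$. If $S_k<S^\circ$, minimality gives $\psi(S_k)\ge-C\eta_k$. Since $S_k\ge0$, this implies $S^\circ-S_k\le C\eta_k$. □

## 4. Regret of Robust Models Built from Histograms

We now compare the robust policy with the optimal policy for $P$. The error in the model changes both of their costs by the same leading amount, and this amount cancels in the regret.

In this section, $\mu,q,g,s^\circ,S^\circ,W$ and $\psi$ refer to the set $\{P\}$. Suppose $\operatorname{dist}(Q,P)\le\delta\le1$ for all $Q\in\mathcal P$. The versions of $g,s^\circ,S^\circ,W'$ and $\psi$ for $\mathcal P$ differ from these by $O(\delta L)$ on $(-\infty,Y]$. So Theorem 3.1 holds for both $\mathcal P$ and $\{P\}$ with the same reference quantities.

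**Proposition 4.1.** *Let $k'<k\le T$, with $k'=0$ or $k'\ge L$. Start with $k$ periods to go from $x\le\min\{Y,S^\circ+C\eta_k\}$, and follow the robust policy until $k'$ periods remain. Under $P$, the expected sum of losses is at most*
$$C\delta\Big(K+\sum_{k'<j\le k}\eta_j\Big)+CL\eta_{k'}.$$
*The last term is omitted if $k'=0$.*

*Proof.* Write $\Sigma=K+\sum_{k'<j\le k}\eta_j$ and $\lambda=\max_{Q\in\mathcal P}\mu_Q-\mu$, so that $|\lambda|\le\delta$. Under both policies, the post-order level with $j$ periods to go satisfies $y\le\min\{Y,S^\circ+C\eta_j\}$. For such $y$, and for $f=\ell+V_{j-1}$ or $f=\ell+V^P_{j-1}$, Theorem 3.1 gives
$$\max_{Q\in\mathcal P}E_Qf(y-D)-E_Pf(y-D)=\lambda|W'(y)|+O(\delta\eta_j).\tag{12}$$

We claim that for either policy, and for any conditional demand laws in $\mathcal P\cup\{P\}$,
$$E\sum_t|W'(y_t)|=(k-k')\frac g{2\mu}+O(\Sigma).\tag{13}$$
Let $\Psi(y)=-W(y)-gy/(2\mu)$. Then $\Psi'=|W'|-g/(2\mu)$ and $|\Psi'|\le CL$. Moreover $\Psi(s^\circ)=\Psi(S^\circ)$, because $K=gq/(2\mu)$. We must show that $E\sum_t\Psi'(y_t)=O(\Sigma)$.

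Call a period *regular* if $\eta_j\le cL$, for a small $c$. The other periods contribute $O(\eta_j)$ each. The regular periods come first, and in each of them
$$E[\Psi(y_t)-\Psi(x_{t+1})\mid\text{past}]=\mu\Psi'(y_t)+O(1+\delta L).$$
Summing leaves boundary terms of size $O(K)$, together with the jumps of $\Psi$ at orders after the first period. Such an order moves the inventory from $s^\circ+O(\eta_j)$ to $S^\circ+O(\eta_j)$. Its jump is therefore $O(L\eta_j)$.

The first jump is $O(K)$. Consecutive orders are at least $q/2$ periods apart, and $\eta_j$ varies by a bounded factor over $\lceil q/2\rceil$ regular periods. So each later jump can be charged to the $\lceil q/2\rceil$ periods before it. This proves (13).

Put $\Theta=\lambda(k-k')g/(2\mu)$. Run the robust policy under $P$, and let $X$ be its final state. By (1), (12) and (13),
$$E[\text{cost}+V_{k'}(X)]=V_k(x)-\Theta+O(\delta\Sigma).$$
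Next run the optimal policy for $P$ against the maximizers in $H_j$, and let $X'$ be its final state. If its decision at $z$ is $y$, then
$$(V_j-V_j^P)(z)\le E_Q(V_{j-1}-V^P_{j-1})(y-D)+(E_Q-E_P)(\ell+V_{j-1}^P)(y-D).$$
By (12) and (13) again,
$$(V_k-V_k^P)(x)\le\Theta+C\delta\Sigma+E(V_{k'}-V_{k'}^P)(X').$$
The expected sum of losses equals $E[\text{cost}+V_{k'}^P(X)]-V_k^P(x)$. The term $\Theta$ cancels, so this is at most
$$C\delta\Sigma+E(V_{k'}-V_{k'}^P)(X')-E(V_{k'}-V_{k'}^P)(X).$$
For $k'=0$ the last two terms vanish. For $k'\ge L$, the function $V_{k'}-V^P_{k'}$ is constant below $-CL$ and is $C\eta_{k'}$-Lipschitz up to $Y$. □

Since $\sum_{j\le T}\eta_j\le C(T+\delta LT+K\Lambda)$, the case $k=T$, $k'=0$ gives our first main result.

**Theorem 4.1.** *Let $K\ge1$ and $P\in\mathcal M$. Let $\mathcal P\subset\mathcal M$ be nonempty and compact, with $\operatorname{dist}(Q,P)\le\delta$ for all $Q\in\mathcal P$. Then the robust policy has regret at most*
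$$C\big[\delta(T+K\Lambda)+\delta^2T\sqrt K\big].$$

### 4.1 The Chi-Square Model

Sort $n\ge1$ samples into bins of width at most $w$, and represent each bin by its left endpoint. Let $\hat p_i$ be the frequencies. Following Klabjan et al. (2013), consider the distributions $(Q_i)$ on these endpoints that satisfy
$$n\sum_i(\hat p_i-Q_i)^2/Q_i\le\chi^2,$$
with $0/0=0$.

We add one safeguard so that the set lies in $\mathcal M$. A member with mean below $\mu_0$ is mixed with a point mass at 1 until its mean equals $\mu_0$. This moves it by $\mu_0-\mu_Q\le\operatorname{dist}(Q,P)$.

**Corollary 4.1.** *Let $K\ge1$, $P\in\mathcal M$ and $\epsilon=w+\sqrt{(1+\chi^2)/n}$. The resulting robust policy has regret at most $C[\epsilon(T+K\Lambda)+\epsilon^2T\sqrt K]$.*

*Proof.* By Cauchy–Schwarz, $\sum_i|\hat p_i-Q_i|\le\sqrt{\chi^2/n}$. Let $P_n$ be the empirical distribution. Conditionally on the sample, Theorem 4.1 applies with
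$$\delta=\min\Big\{1,\ 2\Big(\operatorname{dist}(P_n,P)+w+\sqrt{\chi^2/n}\Big)\Big\}.\tag{14}$$
In terms of distribution functions, $E\operatorname{dist}(P_n,P)^2\le E\int_0^1(F_n-F)^2\le1/(4n)$. □

When $L$ and $T/L$ are large, (6) shows that the optimal cost is at least $cLT$. With $w\le n^{-1/2}$ and $\chi^2\le1$, the relative regret is then
$$O\Big(\frac1n+\frac1{\sqrt n}\Big(\frac1L+\frac{L\Lambda}T\Big)\Big).$$
This is $O(1/n)$ for $n\le\min\{K,T^2/(K\Lambda^2)\}$, with no smoothness assumption on demand.

### 4.2 Updating the Histogram

Let $n\ge0$, and put
$$t^*=T^{4/3}K^{-1/3},\qquad n^*=\tfrac14\min\{K,t^*\},\qquad n_0=\max\{n,\lceil L\sqrt{\kappa\mu_0}/b\rceil\},\qquad n_i=2^in_0.$$
Note that $n^*\le T/4$. The policy places no order until $n_0$ observations are available. Epoch $i$ starts when $n_i$ observations are available. It lasts $n_i$ periods, or until the horizon ends.

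- If $n_i<n^*$, the policy uses the levels $(\hat s,\hat S)=(-\hat g/b,\hat g/h)$. Here $\hat g=2\sqrt{\kappa K\max(\hat\mu,\mu_0)}$, and $\hat\mu$ is the sample mean at the start of the epoch.
- Otherwise it follows the robust policy of Section 4.1 for the remaining horizon. That policy is built from all $n_i$ observations, with $w\le n_i^{-1/2}$ and $\chi^2\le1$.

**Theorem 4.2.** *There is a constant $C_0$ such that, for $C_0\le K\le T^2/C_0$, all $n\ge0$ and all $P\in\mathcal M$, the regret of this policy is at most*
$$\frac{C(T+K\Lambda^2)}{\sqrt{n+T}}\quad\text{if }K\le T,\qquad\qquad \frac{CK\Lambda}{\sqrt{n+L+t^*}}\quad\text{if }K\ge T.$$

*Proof.* We add up the losses in (3). Let $\delta_i$ be the quantity (14) for epoch $i$, so that $E\delta_i^2\le C/n_i$. Let $\eta=\eta_{T/2}(0)$, which is at most a small multiple of $L$. By Theorem 3.1, $s_k^P<-L\sqrt{\kappa\mu_0}/b$ for $k\ge T/2$. Hence the initial wait causes no loss.

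*EOQ epochs.* These end by period $2n^*\le T/2$. In epoch $i$, the levels used and the optimal levels are within $\xi=C(\eta+L\delta_i)$ of $(s^\circ,S^\circ)$. By the slope bounds in Theorem 3.1, an order has loss
$$[H_k^P(\hat S)-A_k^P]+[K+A_k^P-V_k^P(x)]\le C\xi^2.$$
A period without an order has no loss unless $\hat s<x\le s_k^P$. In that case the loss is at most $\ell(x)+b-\gamma_k^P\le C\xi$.

The epoch has at most $Cn_i/L$ cycles. By (F2), its conditional expected loss is at most $C\xi^2n_i/L$. There are $O(\Lambda)$ epochs, so the total expected loss is at most
$$C(n^*\eta^2/L+L\Lambda)\le C(n^*L^3/T^2+L\Lambda).$$
These epochs exist only if $n_0<n^*$. For $K\le T$ the total is $O(L\Lambda)$. For $K\ge T$ it is $O(K\Lambda/\sqrt{t^*})$, because $t^*L^3/T^2=K/\sqrt{t^*}$ and $t^*\le K$. Both are within the claimed bounds.

*Inherited stock.* Let $G_i$ be the event that total demand in epoch $i-1$ is at most $Y$. By (F1) and Markov's inequality, $\Pr(G_i)\le CL/n_i$. Omitting terms with negative indices, put
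$$\bar\delta_i=\max\Big\{\delta_i,\ \delta_{i-1},\ \mathbb 1_{G_i}\max_{j\le i-2}\delta_j\Big\}.$$
The event $G_i$ is independent of the $\delta_j$ with $j<i$, and $\sum_jE\delta_j^2\le C/L$. Therefore $E\bar\delta_i^2\le C/n_i$.

Off $G_i$, any stock at the start of epoch $i$ comes from an order in epoch $i-1$. So in all cases the inventory at that time is at most $S^\circ+C\eta_k(\bar\delta_i)$. Proposition 4.1 thus applies, conditionally on the past, with $\delta=\bar\delta_i$.

*Robust epochs.* Losses are nonnegative, so the case $k'=0$ of Proposition 4.1 bounds the expected loss in epoch $i$ by
$$C\big[(T+K\Lambda)/\sqrt{n_i}+LT/n_i\big].\tag{15}$$
If $K\ge T$, then $n_i\ge c(n+L+t^*)$ and $T/L\le\sqrt{t^*}$. Summing (15) proves the claim.

Let $K\le T$. An epoch that ends after period $T/2$ has $n_i\ge(n+T)/4$, and summing (15) over these epochs again suffices. The remaining epochs exist only if $n\le T$, and they have $K/4\le n_i\le T$. For these, Proposition 4.1 with $k'\ge T/2$ gives expected loss at most
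$$CE\big[\bar\delta_iK+(\bar\delta_in_i+L)\eta_{T/2}(\bar\delta_i)\big]\le C\sqrt{n_i}\,\big(1+\sqrt{K\Lambda/T}\big).$$
Their sum is $O(\sqrt T+\sqrt{K\Lambda})$, which is within the claimed bound. □

## 5. Lower Bounds and the Minimax Regret

Define
$$\varrho=\frac T{\sqrt{n+T}}+\frac K{\sqrt{n+\sqrt K+T^{4/3}K^{-1/3}}}.$$
Up to constants, the first term dominates for $K\le T$ and the second for $T\le K\le T^2$.

**Theorem 5.1.** *There are constants $C_0$ and $c_0$ such that the following hold for $C_0\le K\le T^2/C_0$.*

*(a) If $K\le T^2/\Lambda^3$ and $n\le T/\Lambda^5$, then $c\varrho/\Lambda^3\le R(n,T,K)\le C\Lambda^2\varrho$.*

*(b) If $K(n+T)\le c_0T^2/\Lambda^2$, then $R(n,T,K)\asymp T/\sqrt{n+T}$.*

Throughout this section $L$ and $T/L$ are large. Each lower bound uses two Bernoulli distributions with parameters $p_\pm=p_*\pm\delta$, where $p_*\in[0.45,0.55]$. Choose a time $t_1\le T$ with $t_1/L$ large, and suppose that $12\delta\sqrt{n+t_1}\le1$.

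The Kullback–Leibler divergence per observation is at most $18\delta^2$. By Pinsker's inequality, every event $F$ determined by the end of period $t_1$ satisfies
$$\Pr\nolimits_+(F^c)+\Pr\nolimits_-(F)\ge3/4.\tag{16}$$
Call a path *typical* if $D_1+\dots+D_{t_1}\ge t_1/4$. This has probability at least $7/8$ under both laws. We use two consequences.

**(T1)** Suppose $R_\pm\ge0$ are determined by the end of period $t_1$, and $R_++R_-\ge\Gamma$ on typical paths. Then $\max_\pm E_\pm R_\pm\ge\Gamma/8$. To see this, apply (16) to $F=\{R_+<\Gamma/2\}$.

**(T2)** Suppose a typical path has $|y_t|\le CL$ in all but $t_1/8$ of the first $t_1$ periods. Then it has at least $ct_1/L$ orders in those periods, since each cycle meets at most $2CL+1$ unit demands at such levels.

The first bound comes from rounding the order-up-to level.

**Proposition 5.1.** *If $K\le T$, then $R(n,T,K)\ge cT/\sqrt{n+T}-CL\Lambda$.*

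*Proof.* For Bernoulli($p$) demand, $G(y)=E\ell(y-D)$ is linear between consecutive integers. Define $g_p\asymp L$ and $U$ by
$$\sum_{i\in\mathbb Z}(g_p-G(i))^+=pK,\qquad U(x)=K-\frac1p\sum_{i\ge0}(g_p-G(x-i))^+.$$
On the integers, $U$ is nonincreasing and lies in $[0,K]$. It is concave between consecutive integers. Hence $0\le U\le K$ everywhere.

Since $G(y)+EU(y-D)-U(y)=g_p+(G(y)-g_p)^+$, the expected cost of any policy is
$$g_pT+U(0)-EU(x_{T+1})+E\sum_tr_p(x_t,y_t),$$
where
$$r_p(x,y)=(G(y)-g_p)^++\mathbb 1\{y>x\}(K+U(y)-U(x))\ge0.$$
The stationary policy that cycles through the integers with $G<g_p$ has $r_p=0$. Letting the horizon grow in (6) therefore gives $g\le g_p+C/L$.

Follow this stationary policy until an order falls due with $j\le K$ periods left. With probability $1-O(1/K)$, this happens with $j\ge K/4$. At that moment $U=K$, and by (7), finishing optimally costs at most $g_pj+CL\Lambda$. Otherwise keep the stationary policy to the end. Thus $V_T^P(0)\le g_pT+U(0)-K+CL\Lambda$, and every policy satisfies
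$$\text{regret}\ge E\sum_tr_p(x_t,y_t)-CL\Lambda.\tag{17}$$

The equation for $g_p$ has $\asymp L$ positive terms, and $|\partial_pG|\le C$. So $g_p$ increases in $p$ at rate $\asymp L$. We can therefore choose $p_*$ and an integer $z\ge2$ with $g_{p_*}=G(z)=h(z-p_*)$. Take $t_1=T$ and $\delta=c/\sqrt{n+T}$. At $p_\pm$ we have $g_p-G(z)=\pm\varepsilon_\pm$, where $\varepsilon_\pm\asymp L\delta$ and $\varepsilon_\pm\le h$.

Consider an order up to $y$. It has $r_p\ge U(y)+(G(y)-g_p)^+$.

- If $y\le z-1/2$, then under $p_+$ we have $U(y)\ge U(z-1)/2\ge\varepsilon_+/2$.
- If $y\ge z$, then under $p_-$ we have $G(y)-g_p\ge\varepsilon_-$.
- Let $y=z-u$ with $0<u<1/2$. Under $p_-$, the concavity gap of the term $i=0$ gives $U(y)\ge u(h-\varepsilon_-)-(hu-\varepsilon_-)^+$. Adding $(G(y)-g_p)^+=(\varepsilon_--hu)^+$ gives at least $\varepsilon_-(1-u)$.

So every order has $r_{p_+}+r_{p_-}\ge cL\delta$. Every period with $|y|>CL$ has $r_p\ge L$. By (T2), $\sum_t(r_{p_+}+r_{p_-})\ge c\delta T$ on typical paths. Now apply (T1) and (17). □

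The second bound covers the transition near $K=T$.

**Proposition 5.2.** *Let $\eta=\eta_{T/2}(0)$. If $n+L\le c\min\{T,K/\eta^2\}$ for a sufficiently small $c$, then $R(n,T,K)\ge c'L$ for a constant $c'>0$.*

*Proof.* Take $p_*=1/2$, $t_1=\lceil C(n+L)\rceil\le T/2$ and $\delta=1/(12\sqrt{n+t_1})$. Integrate the slope bound in Theorem 3.1, and use Lemma 3.1(a) for $y<0$. For either law and $k\ge T/2$, this gives
$$H^P_k(y)-A^P_k\ge c\min\{(y-S^\circ)^2,K\}-C\eta^2\qquad(y\le Y).\tag{18}$$
For $y>Y$, the left side is at least $cL$ by Lemma 3.1(b).

Let $\bar y=S^\circ_++cL\le Y$ with $c$ small. By Theorem 3.1, $V^P_k\le K+A^P_k$ on $(-\infty,\bar y]$ under both laws. An order from this range up to $y$ therefore has loss at least $H^P_k(y)-A^P_k$.

Let $R_\pm$ be the sums of the losses for the two laws over the first $t_1$ periods. Suppose some $y_t$ leaves $[-CL,\bar y]$, and consider the first such period. If $y_t>\bar y$, its loss under $p_+$ is at least $cL$. If $y_t<-CL$, its loss is at least $E\ell(y_t-D)-\gamma_k^P\ge L$.

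Otherwise a typical path has at least $ct_1/L$ orders. We have $S_+^\circ-S_-^\circ\ge cL\delta$, and by assumption $L\delta/\eta$ is large. By (18), each order adds at least $cL^2\delta^2$ to $R_++R_-$. In every case $R_++R_-\ge cL$ on typical paths, and (T1) applies. □

Inequality (18) also shows that the quadratic term in Theorem 4.1 is needed. Let $P$ and $Q$ be Bernoulli with parameters in $[1/3,2/3]$ at distance $\delta$, where $\delta L/\eta$ is large. Take $\mathcal P=\{Q\}$. In the first half of the horizon, the policy places at least $cT/L$ orders in expectation, each with loss at least $c\delta^2L^2$.

The third bound comes from choosing the number of orders.

**Proposition 5.3.** *If $T\Lambda^4\le K\le T^2/\Lambda^3$ and $n\le T/\Lambda^2$, then $R(n,T,K)\ge cK/\sqrt{n+L+t^*}$.*

*Proof.* Choose $p_*$ and an integer $m\asymp T/L$ such that
$$K=\frac{\kappa p_*T^2}{(m+\omega)(m+1+\omega)}.$$
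Let $\delta=c_1/\sqrt{n+L+t^*}$, with $c_1$ small. Since $T$ is large, the hypotheses make each of $\delta m$, $\sqrt{\Lambda/T}/\delta$ and $(L\Lambda+m)/(K\delta)$ as small as we need. Put $N_-=m$ and $N_+=m+1$.

*A lower bound on cost.* Fix $p=p_\pm$ and a policy, and let $N$ be its number of orders. We may assume $EN\le Cm$, since otherwise its regret exceeds $LT$.

Let $\Phi(y)=p^{-1}\int_a^y\ell(z-a)\,dz$. By the choice of $a$,
$$E\ell(y-D)=\Phi(y)-E\Phi(y-D)+O(\mathbb 1\{|y|\le3\}).$$
Let $Z_i$ be the demand in the cycle that begins with order $i$. Let $Z_0$ be $a$ plus the demand before the first order, and put $Z=\sum_{i\ge0}Z_i$.

For all $y$ and $v\ge0$, we have $\Phi(y)-\Phi(y-v)\ge\kappa v^2/p$. Before the first order, $\Phi$ falls by at least $\kappa Z_0^2/(p\omega)-C$. Put $\omega_0=\omega$ and $\omega_i=1$ for $i\ge1$. By (F2), the expected cost is at least $E[KN+(\kappa/p)\sum_iZ_i^2/\omega_i]-Cm$.

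Let $\varphi(N,Z)=KN+\kappa Z^2/(p(N+\omega))$. By Lemma 3.3 and Jensen's inequality, $V_T^P(0)\le E\varphi(N_\pm,Z)+C(L\Lambda+m)$. Hence the regret is at least $EX-C(L\Lambda+m)$, where
$$X=\varphi(N,Z)-\varphi(N_\pm,Z)+\frac\kappa p\sum_{i=0}^N\omega_i\Big(\frac{Z_i}{\omega_i}-\frac Z{N+\omega}\Big)^2.$$

*The number of orders.* Let $\mathcal G$ be the event $|Z-a-pT|\le\sqrt{T\Lambda}$. Its complement has probability at most $2T^{-2}$, and $X\ge-CT^2$ always. So the complement contributes at least $-C$ to $EX$.

On $\mathcal G$, the ratio $\theta=Z^2/(pp_*T^2)$ satisfies $\pm(\theta-1)\asymp\delta$. The increments of $\varphi(\cdot,Z)$ starting from $m-1$, $m$ and $m+1$ are
$$K\Big(1-\theta\,\frac{m+1+\omega}{m-1+\omega}\Big),\qquad K(1-\theta),\qquad K\Big(1-\theta\,\frac{m+\omega}{m+2+\omega}\Big).$$
Since $\delta m$ is small, convexity shows that $N_\pm$ minimizes $\varphi(\cdot,Z)$ with a margin of at least $cK\delta$. In particular, $X\ge0$ on $\mathcal G$.

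*The early cycles reveal this number.* Suppose $\mathcal G$ holds and $X<c_2K\delta$, with $c_2$ small. Then $N=N_\pm$. Let $j=\lceil\delta m^2\rceil<m$, and let $\bar Z$ be the average of $Z_1,\dots,Z_j$. By Cauchy–Schwarz,
$$\Big|\bar Z-\frac{p_*T}{N_\pm+\omega}\Big|\le C\sqrt{c_2K\delta/j}+C\delta L\le C(\sqrt{c_2}+\delta m)\frac Lm.$$
The two centers $p_*T/(N_\pm+\omega)$ differ by at least $cL/m$. So $\bar Z$ lies below their midpoint under $p_+$ and above it under $p_-$.

Also $Z_0+\dots+Z_j\le CjL$. Take $t_1=\lceil C'jL\rceil\le T$ with $C'$ large. On a typical path, order $j+1$ is then placed by period $t_1$.

Let $F$ be the event that order $j+1$ is placed by period $t_1$ and $\bar Z$ lies below the midpoint. Since $(t^*)^{3/2}\asymp m^2L$,
$$(n+t_1)\delta^2\le C(n+L+\delta m^2L)\delta^2\le Cc_1^2.$$
So (16) applies. On typical paths in $\mathcal G$, we have $X\ge c_2K\delta$ on $F^c$ under $p_+$, and on $F$ under $p_-$. Thus $EX\ge cK\delta-C$ under one of the two laws. This dominates the error $C(L\Lambda+m)$. □

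*Proof of Theorem 5.1.* The upper bounds follow from Theorem 4.2. Proposition 5.1 gives the lower bound in (b), and also in (a) when $K\le T/\Lambda^3$. Proposition 5.3 gives it in (a) when $K\ge T\Lambda^4$.

In the remaining range, $K/\eta^2\ge cT/\Lambda^4$ and $n+L\le2T/\Lambda^5$. So Proposition 5.2 applies. In that range $\varrho\le CL\Lambda^3$, which completes the proof. □

## 6. Conclusions and Extensions

For bounded i.i.d. demand with mean bounded away from zero, the robust histogram policy inherits the insensitivity of the EOQ formula. Its first-order regret does not grow with the setup cost while $K\le T/\Lambda$. In the range of Theorem 5.1(a), a policy that starts from the sample mean and later switches to the histogram is minimax optimal up to logarithmic factors. Once $K$ exceeds $T$, the main difficulty is to decide how many orders fit in the horizon.

Several questions remain open. Theorem 5.1(a) has a logarithmic gap. Our upper bounds hold for every sample size, but we do not claim that they are sharp outside the stated ranges. We have not tracked the dependence on $h$, $b$ and $\mu_0$. Finally, the proof of Theorem 3.1 compares horizons that differ by one period. It therefore does not extend directly to ambiguity sets that change within the recursion.

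## A. Appendix: Proof of Lemma 3.3

Let $\omega'=0$ for the first inequality and $\omega'=\omega$ for the second. Put $q=\mu k/(N+\omega')$ and $K'=\kappa q^2/\mu\asymp K$. In this proof, $g,s^\circ,S^\circ,W$ and $r$ are defined with $K'$ in place of $K$. Start from $x_1=s^\circ$ in the first case and from $x_1=0$ in the second.

*The policy.* It keeps a counter $j$ of unused orders, initially $N$. With inventory $x$ and $i$ periods left, define
$$u=\frac{x-s^\circ+jq-\mu i}{j+1}.$$
Initially $|u|\le1/(N+1)$. At the start of a period, as long as $x\le s^\circ$ and $j\ge1$, the policy orders $q-u$ and lowers $j$ by one.

This quantity is positive, and the operation leaves $u$ unchanged. We count orders in the same period separately, which can only increase the cost. Each order starts in $(s^\circ-1,s^\circ]$ and ends in $(S^\circ-u-1,S^\circ-u]$.

*Fluctuations of $u$.* A period with counter $j$ changes $u$ by $(\mu-D)/(j+1)$. Hence $u$ is the sum of its initial value, a martingale $M$, and a drift whose increments lie in $[0,2\delta/(j+1)]$. In particular, $u^-\le1+|M|$.

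Let $\tau_j$ be the number of periods with counter $j$. Condition on the start of that phase. For $j\ge1$, (F1) shows that $\tau_j$ has mean at most $C(L+u^-)$ and second moment at most $C(L+u^-)^2$. The same holds for $j=0$, because $\mu\tau_0\le q+2u^-$.

Let $v^2$ be the second moment of the final value of $M$. Then
$$v^2\le\sum_j\frac{E\tau_j}{(j+1)^2}\le C(L+v).$$
So $v\le C\sqrt L$, and therefore $E\tau_j\le CL$ and $E\tau_j^2\le CL^2$.

Let $u_j$ be the value of $u$ when the counter drops below $j$, or its final value if that never happens. Bounding the martingale and the drift separately gives
$$Eu_j^2\le\frac{CL}{j+1}+C\delta^2L^2\Big(1+\ln\frac{N+1}{j+1}\Big)^2.$$
Since $N\le Ck/L$, it follows that
$$\sum_{j=0}^NEu_j^2\le C(L\Lambda+\delta^2Lk).\tag{19}$$

*The cost.* Apply (4) and (5) with setup cost $K'$, and also charge $K'$ for every unused order. The total is $gk+W(x_1)-K'$ plus the following terms.

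- The order placed with counter $j$ has $\rho\le C(1+u_j^2)$. By (F1), the expected sum of $r$ while the inventory then stays above $S^\circ$ is also at most $C(1+u_j^2)$.
- Post-order levels below $s^\circ$ occur only when $j=0$. In each such period, $((s^\circ-y)^+)^2$ rises in conditional mean by at least $2\mu_0(s^\circ-y)^+$. The expected sum of $r$ over these periods is thus at most $CEu_0^2$.
- If the final counter is $j$, the terminal term is $(j+1)K'-W(x_{k+1})$. For $j=0$, it is at most $C(x_{k+1}-s^\circ)^2=Cu_0^2$. For $j\ge1$, we have $u_0=\dots=u_j\ge(jq-1)/(j+1)\ge q/4$, so it is at most $C\sum_{i\le j}u_i^2$.
- By (F2), the remaining terms in (4) contribute $O(\delta k+N)$.

By (19), against every adversary the expected holding and backorder cost is at most
$$gk+W(x_1)-(N+1)K'+C\mathcal E_k.$$
Since $W(x_1)=(1-\omega')K'+O(L)$, this is at most $\kappa\mu k^2/(N+\omega')+C\mathcal E_k$. The actual setups cost at most $KN$.

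In the first case the policy orders in period 1, so its worst-case cost is at least $K+A_k$. In the second case its worst-case cost is at least $V_k(0)$. □

## References

Ban, G.-Y. 2020. Confidence intervals for data-driven inventory policies with demand censoring. *Operations Research* **68**, 309–326.

Cheung, W. C., D. Simchi-Levi. 2019. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research* **44**, 668–692.

Ehrhardt, R. 1979. The power approximation for computing $(s,S)$ inventory policies. *Management Science* **25**, 777–786.

Fan, X., B. Chen, T. L. Olsen, H. Qin, Z. Zhou. 2024. Don't follow RL blindly: Lower sample complexity of learning optimal inventory control policies with fixed ordering costs. Working paper.

Federgruen, A., Y.-S. Zheng. 1992. An efficient algorithm for computing an optimal $(r,Q)$ policy in continuous review stochastic inventory systems. *Operations Research* **40**, 808–813.

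Han, Y., X. Fan, J. Zhang, Z. Zhou. 2026. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Hao, Y., F. Xu, J. Hu. 2026. Online inventory optimization via data-driven offline simulation. arXiv:2612.09479.

Hordijk, A., H. C. Tijms. 1974. Convergence results and approximations for optimal $(s,S)$ policies. *Management Science* **20**, 1432–1438.

Iglehart, D. L. 1963. Optimality of $(s,S)$ policies in the infinite horizon dynamic inventory problem. *Management Science* **9**, 259–267.

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* **62**, 1168–1178.

Klabjan, D., D. Simchi-Levi, M. Song. 2013. Robust stochastic lot-sizing by means of histograms. *Production and Operations Management* **22**, 691–710.

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* **32**, 821–839.

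McKenzie, L. W. 1976. Turnpike theory. *Econometrica* **44**, 841–865.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Roberts, D. M. 1962. Approximations to optimal policies in a dynamic inventory model. *Studies in Applied Probability and Management Science*. Stanford University Press.

Scarf, H. 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. *Mathematical Methods in the Social Sciences*. Stanford University Press.

Schwarz, L. B. 1972. Economic order quantities for products with finite demand horizons. *AIIE Transactions* **4**, 234–237.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Xie, Y., W. Ma, L. Xin. 2024. VC theory for inventory policies. arXiv:2404.11509.

Yuan, H., Q. Luo, C. Shi. 2021. Marrying stochastic gradient descent with bandits: Learning algorithms for inventory systems with fixed costs. *Management Science* **67**, 6089–6115.

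Zhang, X., Z. Ye, W. B. Haskell. 2020. Asymptotic analysis for data-driven inventory policies. arXiv:2008.08275.

Zheng, Y.-S. 1992. On properties of stochastic inventory systems. *Management Science* **38**, 87–103.
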